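# Personalized Adversaries Make Nonconvex–Nonconcave Minimax Optimization Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated adversarial training, a shared model is trained against one private adversary per client. Existing guarantees require each adversary's problem to be concave or Polyak–Łojasiewicz (PL). We show that personalization can replace these assumptions. For arbitrary smooth objectives with all problem constants normalized to one, we give a deterministic method that finds an $\epsilon$-first-order equilibrium in $2^{O(1/\epsilon^2)}$ gradient rounds, in any dimension, as soon as there are $n\ge 100/\epsilon^2$ clients. The equilibrium is in pure strategies, and no adversary's variable leaves its client. Two lower bounds show that this is optimal among all randomized algorithms. With $n\le c/\epsilon^2$ clients, or with a shared adversary, no dimension-free bound exists. With any number of clients, $2^{\Omega(1/\epsilon^2)}$ rounds are necessary, already in dimension polynomial in $1/\epsilon$ and $\log n$. More precisely, the optimal exponent is $\Theta(L\Gamma/\epsilon^2)$, where $L$ is the smoothness constant and $\Gamma$ is the largest amount by which a stationary attack falls short of the best attack.

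## 1 Introduction

Robust federated learning leads to the problem

$$\min_{x}\ \frac1n\sum_{i=1}^n\ \max_{y_i\in\mathcal Y_i} f_i(x,y_i), \tag{1}$$

where the model $x$ is shared and the adversary $y_i$ belongs to client $i$. Yashwanth, Ghosh, Bulusu and Chakraborty [1] argue that the applications force this personalized form. They analyze projected descent–ascent when each $f_i$ is concave or gradient-mapping PL in $y_i$. In their PL analysis personalization appears as a cost: a noise floor, which they remove by variance reduction.

One of their two motivating applications, adversarial training of neural networks, generally satisfies neither assumption. Projected ascent finds a stationary attack, and there may be many with different losses [2]. Without such assumptions the known results are largely negative. Against one adversary, finding even a first-order equilibrium is PPAD-hard and takes exponentially many queries [3, 4, 5].

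Problem (1), however, has structure that a general minimax problem lacks. Given two profiles of attacks, some clients can use the first and the others the second. The objective and its $x$-gradient then interpolate between the two profiles, however nonconcave the $f_i$ are. We determine what this structure is worth.

**Table 1.** Guarantees for objectives that are nonconvex in $x$, with problem constants normalized.

| Work | Adversary | Inner assumption | Result |
|---|---|---|---|
| [1] | personalized | concave or PL | polynomial rates |
| [6] | single | diameter $O(\epsilon^{2/3})$ | polynomial rates |
| [7] | single | $\Gamma$-accurate max oracle | error floor $O(\sqrt{\Gamma})$ |
| [5] | single | none | $2^{d^{\Omega(1)}}$ queries at $\epsilon=1/\mathrm{poly}(d)$ |
| **This paper** | shared, or $n\le c/\epsilon^2$ | **none** | **no dimension-free bound** |
| **This paper** | personalized, $n\ge100/\epsilon^2$ | **none** | $2^{\Theta(1/\epsilon^2)}$ **rounds** |

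Our contributions are the following.

- We give a dimension-free method for (1) that assumes no concavity, PL or Minty condition and no global maximization oracle (Theorem 4.6). It adapts to $\Gamma$, and it is polynomial when $L\Gamma=O(\epsilon^2\log(1/\epsilon))$.
- We identify a floor that no algorithm removes. The best accuracy reachable in a dimension-free number of rounds is $\Theta(1/\sqrt n)$. With a shared adversary it is a constant, whatever the number of clients (Theorem 4.7).
- We prove that above this floor the exponent of our method is optimal up to a constant factor (Theorem 4.8).

## 2 Related Work

Most federated minimax analyses average one shared maximization variable [8, 9]. Personalized maximization variables appear in [10], under PL conditions, and in [1]. Our solution concept is the standard first-order Nash equilibrium [11, 12].

For general nonconvex–nonconcave objectives, hardness was proved under joint constraints in [3] and under product constraints in [4, 5]. These results take $\epsilon$ inversely polynomial in the dimension. They therefore do not decide whether a bound depending only on $\epsilon$ exists, and we prove the lower bounds we need directly.

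On the positive side, [13] gives a convergent method without a dimension-free rate, and [14, 15] obtain efficient methods by changing the solution concept. The results of [6, 7] concern the stronger goal of stationarity of the value function. They require a small domain or an approximate global maximizer. We are not aware of an earlier dimension-free guarantee for pure first-order equilibria of (1) without an assumption on the inner problems.

Several ingredients come from elsewhere. That averaging over many agents convexifies a problem is the Shapley–Folkman principle [16], and a similar effect yields pure equilibria in Lipschitz games [17]. Switching a random fraction of the agents is the step of the stochastic Frank–Wolfe method of [18], which uses global best responses. Our proximal potential is the one used for nonconvex–concave problems in [12, 19]. Iteration bounds exponential in $1/\epsilon^2$ also arise for double-oracle methods, again with global best responses [20]. The lower bounds hide a chain of coordinates along random directions, following [21, 22]. One is built on the classical game of naming the larger number. The other uses a counter, in the spirit of [23].

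The new elements are a backtracking scheme that needs only local ascent, and the two hard instances.

## 3 Method

*Motivation.* Suppose the model takes a descent step and the adversaries respond by local ascent. If the loss stays lower, the step was progress. If the loss comes back, the adversaries have found an attack that is also strong against the *previous* model. We then return to that model and let a fraction of the clients adopt the new attack. This raises the value the adversaries can guarantee there, which is progress of a second kind. The two kinds combine like the digits of a binary counter.

### 3.1 Problem Formulation and Algorithm

For a profile $Y=(y_1,\dots,y_n)$, write

$$F(x,Y)=\frac1n\sum_i f_i(x,y_i),\qquad \Phi(x)=\max_Y F(x,Y),\qquad \|Y\|^2=\frac1n\sum_i\|y_i\|^2 .$$

With $\mathcal N_i(y_i)$ the normal cone of $\mathcal Y_i$ at $y_i$, the adversaries' residual is

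$$r(x,Y)=\Big(\frac1n\sum_i \operatorname{dist}\big(\nabla_y f_i(x,y_i),\mathcal N_i(y_i)\big)^2\Big)^{1/2}.$$

For a center $u$, define

$$F_u(x,Y)=F(x,Y)+L\|x-u\|^2,\qquad \Psi_u(Y)=\min_x F_u(x,Y).$$

The algorithm keeps a stack of *records* $(u,x,Y,v)$, where $v=F_u(x,Y)$ is the record's *value*.

**Algorithm 1: Personalized Ascent with Backtracking**

*Input:* $x^0$, $Y^0$, accuracies $\epsilon$ and $\delta\le\epsilon/10$. Set $\eta=\epsilon^2/(500L)$.

1. Push $\mathrm{Settle}(x^0,Y^0)$ and let $v^\star$ be its value.
2. Set $\mathsf{new}=\mathrm{Settle}(\mathsf{top}.x,\ \mathsf{top}.Y)$, where $\mathsf{top}$ is the top record.
3. While the stack is nonempty and $\mathsf{new}.v\ge\mathsf{top}.v-\eta$: pop the top record $\mathsf{old}$ and set $\mathsf{new}=\mathrm{Settle}(\mathsf{old}.u,\ \mathrm{Cross}(\mathsf{old},\mathsf{new}))$.
4. If $\mathsf{new}.v<v^\star-\eta$, empty the stack and set $v^\star=\mathsf{new}.v$.
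5. Push $\mathsf{new}$ and go to line 2.

*Procedure* $\mathrm{Settle}(u,Y)$:

- (a) Starting from $u$, run gradient descent on $F_u(\cdot,Y)$ with step $1/(3L)$ until $\|\nabla_xF_u(x,Y)\|\le\delta/8$.
- (b) Each client computes $y_i^+=\Pi_{\mathcal Y_i}\big(y_i+\nabla_yf_i(x,y_i)/(4L)\big)$. Let $\gamma=4L\|Y^+-Y\|$.
- (c) If $\gamma>\delta/2$, set $Y=Y^+$ and go to (a).
- (d) If $\|\nabla_xF(x,Y^+)\|\le\epsilon$, **halt and output** $(x,Y^+)$. Otherwise return $(u,x,Y^+,F_u(x,Y^+))$.

*Procedure* $\mathrm{Cross}\big((u,x,Y,v),(u',x',Y',v')\big)$: for $I\subseteq[n]$, let $Y^I$ use $y_i'$ for $i\in I$ and $y_i$ otherwise, and let

$$J(I)=F_u(x,Y^I)-\frac1{2L}\|\nabla_xF_u(x,Y^I)\|^2 .$$

Return a profile $Y^I$ for which $J(I)$ is at least the mean of $J$ over a random set containing each client independently with probability $1/12$.

The function $J$ is a quadratic polynomial in the indicators of $I$. The server can therefore find $I$ deterministically, by the method of conditional expectations. Clients store their own parts of the stack, and transmit only scalars and $x$-gradients.

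## 4 Convergence Analysis

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{d_x}\times\mathcal Y_i$.

**Assumption 4.2 (Lipschitz continuity and domains).** We have $\|\nabla_xf_i\|\le G$, and each $\mathcal Y_i$ is compact and convex with diameter at most $D$.

**Assumption 4.3 (Initial gaps).** Both $\Phi(x^0)-\inf\Phi$ and $\Phi(x^0)-F(x^0,Y^0)$ are at most $\Delta$.

**Definition 4.4 (Equilibrium and rounds).** A pair $(x,Y)$ is an *$\epsilon$-equilibrium* if $\|\nabla_xF(x,Y)\|\le\epsilon$ and $r(x,Y)\le\epsilon$. In one *round*, an algorithm obtains the exact value and gradient of each $f_i$ at one feasible point, which may depend on $i$.

**Definition 4.5 (Nonconcavity gap).**

$$\Gamma=\sup\{\Phi(x)-F(x,Y):\ r(x,Y)\le\delta\}.$$

Finiteness of $\Gamma$ is not a further assumption, because $\Gamma\le\delta D+LD^2/2$ always holds. For concave inner problems $\Gamma\le\delta D$. Under the gradient-mapping PL condition with modulus $\mu$, we have $\Gamma\le\delta^2/(2\mu)$. Lemma A.1 proves these bounds. We write $H=\min\{G,LD\}$.

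### 4.1 Convergence in the Nonconvex–Nonconcave Setting

**Theorem 4.6 (Dimension-free convergence).** *Let Assumptions 4.1–4.3 hold, let $0<10\delta\le\epsilon\le G$, and suppose $n\ge100H^2/\epsilon^2$. Then Algorithm 1 outputs $(x,Y)$ with $\|\nabla_xF(x,Y)\|\le\epsilon$ and $r(x,Y)\le\delta$ within*

$$O\!\left(\Big(1+\frac{L(\Delta+\Gamma)}{\epsilon^2}\Big)\,\frac{G^2+L\Gamma}{\delta^2}\,\log\frac G\delta\right)\cdot 2^{\,500L\Gamma/\epsilon^2}$$

*rounds. The stack holds at most $500L\Gamma/\epsilon^2+3$ records. If $\Gamma<\epsilon^2/(6L)$, the condition on $n$ is not needed.*

The algorithm does not know $\Gamma$. The adversaries' accuracy $\delta$ costs only a polynomial factor, so taking $\delta=\epsilon/(10\sqrt n)$ makes every single client $\epsilon$-stationary.

For the Moreau envelope criterion used in [1], the output satisfies

$$\|\nabla\Phi_{1/2L}(x)\|\le4\epsilon+\sqrt{8L\Gamma}.$$

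In the concave and PL regimes, a polynomially small $\delta$ thus gives Stackelberg stationarity in polynomially many rounds, though not at the best known rates. The proof is in Appendix A.2.

### 4.2 Lower Bounds

An instance has *size $S$* if it satisfies Assumptions 4.1–4.3 with $G\le S$, $LD\le S$ and $L\Delta\le S^2$, and if $L(\Phi-F)\le S^2$ everywhere. In particular $L\Gamma\le S^2$. The lower bounds allow randomization and unlimited communication and computation. Below, $c>0$ is an absolute constant and $L,S>0$ are arbitrary.

**Theorem 4.7 (Accuracy floor).** *Let $n,T\ge1$ and $\epsilon\le cS/\sqrt n$. For every algorithm using fewer than $T$ rounds, there is an instance of size $S$ on which it outputs an $\epsilon$-equilibrium with probability at most $1/10$. Each $y_i$ has dimension $d=O(T^2\log(2nT))$, and $d_x=nd$.*

*If the clients instead share one maximization variable, the same conclusion holds for all $\epsilon\le cS$ and all $n$.*

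**Theorem 4.8 (Exponential lower bound).** *Let $n\ge1$, $\epsilon\le cS$ and $k=\lfloor c^2S^2/\epsilon^2\rfloor$. For every algorithm using fewer than $2^k$ rounds, there is an instance of size $S$ on which it outputs an $\epsilon$-equilibrium with probability at most $1/10$. All clients have the same objective, and $x$ and each $y_i$ have dimension $O(k(k+\log n))$.*

When $L\Delta\ge H^2$, Theorems 4.6 and 4.7 locate the floor at $\Theta(H/\sqrt n)$. Taking $S=\sqrt{L\Gamma}$ in Theorem 4.8 shows that the exponent $L\Gamma/\epsilon^2$ is optimal throughout the range $\epsilon^2/c^2\le L\Gamma\le\min\{H^2,L\Delta\}$. Setting $\delta=\epsilon/10$ and $S=1$ gives the following summary.

**Corollary 4.9 (Phase transition).** *Let $L=G=D=\Delta=1$ and $\epsilon\le c$. Let $T(n,\epsilon)$ be the least number of rounds that suffices, in all dimensions, to find an $\epsilon$-equilibrium of (1) with probability $2/3$. Then*

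$$T(n,\epsilon)=\begin{cases}\infty,& n\le c^2/\epsilon^2,\\[2pt] 2^{\Theta(1/\epsilon^2)},& n\ge100/\epsilon^2.\end{cases}$$

The proofs of the lower bounds are in Appendices A.3–A.5.

*Scope.* The upper bound assumes exact values and gradients and full participation. When $\Gamma$ is large, a first-order equilibrium does not certify robustness against the best attack. The constants are not optimized, and we make no claim about practical speed.

## 5 Conclusion

Personalization changes the complexity of nonconvex–nonconcave minimax optimization. Against a shared adversary, the cost grows with the dimension even at a small constant accuracy. Against $n$ personalized adversaries, accuracy of order $1/\sqrt n$ is reachable in every dimension, and no better accuracy is. Above this floor the cost is exponential in $L\Gamma/\epsilon^2$, so it is governed by the spread of losses among stationary attacks. That spread has been observed to be small in adversarial training [2]. Extensions to stochastic oracles and partial participation remain open.

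## A Technical Appendices

### A.1 Notation

We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. We call the $x$-player the *leader* and each $y$-player a *follower*.

In the averaged inner product on profiles, $\nabla_YF=(\nabla_yf_i)_i$, and Jensen's inequality shows that $F$ is $L$-smooth. Hence $F_u(\cdot,Y)$ is $L$-strongly convex and $3L$-smooth. For every $x$ this gives

$$F_u(x,Y)-\frac{\|\nabla_xF_u(x,Y)\|^2}{2L}\ \le\ \Psi_u(Y)\ \le\ F_u(x,Y)-\frac{\|\nabla_xF_u(x,Y)\|^2}{6L}. \tag{2}$$

### A.2 Convergence Proof of Algorithm 1

**Lemma A.1 (The gap).** *The bounds on $\Gamma$ after Definition 4.5 hold. If $\|\nabla_xF(x,Y)\|\le\epsilon$ and $r(x,Y)\le\delta$, then $\|\nabla\Phi_{1/2L}(x)\|\le4\epsilon+\sqrt{8L\Gamma}$, where $\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$.*

*Proof.* If $r(x,Y)\le\delta$, then $\langle\nabla_YF(x,Y),Y'-Y\rangle\le\delta D$ for every feasible $Y'$. Smoothness and concavity give the first two bounds.

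The PL condition says that the squared norm of a client's gradient mapping is at least $2\mu$ times its suboptimality. Since projections are nonexpansive, that norm is at most $\operatorname{dist}(\nabla_yf_i,\mathcal N_i)$. This gives the third bound.

Finally, let $x'$ attain the minimum in $\Phi_{1/2L}(x)$, and let $s=\|x'-x\|$. Then

$$\Phi(x)-Ls^2\ge\Phi(x')\ge F(x',Y)\ge\Phi(x)-\Gamma-\epsilon s-Ls^2/2 .$$

So $s\le2\epsilon/L+\sqrt{2\Gamma/L}$, and $\|\nabla\Phi_{1/2L}(x)\|=2Ls$. ∎

**Lemma A.2 (Settling).** *A call $\mathrm{Settle}(u,Y_{\rm in})$ makes at most*

$$1+43L\big(\sup\Psi_u-\Psi_u(Y_{\rm in})\big)/\delta^2$$

*passes, each of $O(\log(G/\delta))$ rounds. Its final pair $(x,Y)$ and the value $v=F_u(x,Y)$ satisfy:*

1. *$\|\nabla_xF_u(x,Y)\|\le\delta/4$ and $r(x,Y)\le\delta$;*
2. *$v\ge\Psi_u(Y_{\rm in})$;*
3. *$v-\delta^2/(32L)\le\Psi_u(Y)\le\sup\Psi_u\le v+\Gamma$.*

*Proof.* In step (a) the gradient norm starts at most $G$ and contracts by a factor $2/3$ per step. In step (b), the projection inequality and smoothness give

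$$F_u(x,Y^+)\ge F_u(x,Y)+\frac{7\gamma^2}{32L},\qquad \|\nabla_xF_u(x,Y^+)\|\le\frac\delta8+\frac\gamma4 .$$

If $\gamma>\delta/2$, the last bound is at most $\gamma/2$. Then (2) gives

$$\Psi_u(Y^+)\ge\Psi_u(Y)+\frac{3\gamma^2}{32L}\ge\Psi_u(Y)+\frac{\delta^2}{43L},$$

which bounds the number of passes.

In the last pass $\gamma\le\delta/2$, and the first display gives item 2 and the gradient bound in item 1. The vector $\nabla_YF(x,Y)-4L(Y^+-Y)$ is normal to the feasible set at $Y^+$. Hence $r(x,Y^+)\le\gamma+\gamma/4\le\delta$.

The lower bound in item 3 follows from (2). For the upper bound, every $Y'$ satisfies $\Psi_u(Y')\le\Phi(x)+L\|x-u\|^2\le v+\Gamma$. ∎

The next lemma is the only place where personalization is used.

**Lemma A.3 (Crossover).** *Let $(u,x,Y,v)$ and $(u',x',Y',v')$ be records returned by Settle, with $u'=x$ and $v'\ge v-\eta$. Then $\Gamma\ge\epsilon^2/(6L)$. If $n\ge100H^2/\epsilon^2$, the profile returned by Cross satisfies $\Psi_u(Y^I)\ge v+\eta$.*

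*Proof.* Put

$$g=\nabla_xF(x,Y),\qquad g'=\nabla_xF(x,Y'),\qquad e=g+2L(x-u),\qquad \Theta=\|g\|^2+\|g'\|^2 .$$

The algorithm did not halt, so $\|g\|>\epsilon$. By Lemma A.2, $\|e\|\le\delta/4\le\|g\|/40$.

Apply the upper bound in (2) with center $x$ at the point $x$, and then item 3 to the second record:

$$F(x,Y')\ge\Psi_x(Y')+\frac{\|g'\|^2}{6L}\ge v-\eta-\frac{\delta^2}{32L}+\frac{\|g'\|^2}{6L}.$$

We also have

$$v=F(x,Y)+\frac{\|g-e\|^2}{4L}\ge F(x,Y)+\frac{0.23\|g\|^2}{L},\qquad \eta+\frac{\delta^2}{32L}\le\frac{0.003\|g\|^2}{L}.$$

Therefore

$$F(x,Y')-F(x,Y)\ge\frac{\Theta}{6L}. \tag{3}$$

The left side is at most $\Gamma$, which proves the first claim.

Now let $I$ contain each client independently with probability $1/12$. By (3), $\mathbb E F_u(x,Y^I)\ge v+\Theta/(72L)$. The mean of $\nabla_xF_u(x,Y^I)$ is $e+(g'-g)/12$, whose norm is at most

$$\Big(\frac1{40}+\frac{\sqrt2}{12}\Big)\sqrt\Theta\le\frac{\sqrt\Theta}7 .$$

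Switching one client changes this gradient by at most $2H/n$. Its variance is thus at most $H^2/(3n)\le\Theta/300$. Consequently

$$\mathbb E J(I)\ge v+\frac\Theta L\Big(\frac1{72}-\frac1{98}-\frac1{600}\Big)\ge v+\eta .$$

By (2), $\Psi_u(Y^I)\ge J(I)$. ∎

**Proof of Theorem 4.6.** Any output has the stated accuracy, by Lemma A.2. It remains to bound the work.

*Invariants.* The following hold after every push, by induction. The center of each record above the bottom is the point $x$ of the record below it. Values decrease by more than $\eta$ from each record to the one above it.

Throughout line 3, the center of $\mathsf{new}$ is $\mathsf{top}.x$ whenever the stack is nonempty. So Lemma A.3 applies to every call of Cross. By item 2 of Lemma A.2, the record that replaces $\mathsf{old}$ has the same center and value at least $\mathsf{old}.v+\eta$. If $\Gamma<\epsilon^2/(6L)$, Lemma A.3 shows that Cross is never called, so $n$ plays no role.

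*Length of a phase.* A phase is a maximal period in which $v^\star$ is constant. Within a phase, all stacked values are at least $v^\star-\eta$. The center of the bottom record does not change. Item 3, applied to the first and the current bottom records, therefore bounds all stacked values by $v^\star+\Gamma+\eta$.

Give a record the level $\ell=\lfloor(v-v^\star)/\eta\rfloor+1$. Levels are integers in $[0,\Gamma/\eta+2]$, and they strictly decrease up the stack. This proves the bound on the stack height.

Consider the integer $\sum2^\ell$, summed over the stack. It is less than $2^{\Gamma/\eta+3}$. An iteration of lines 2–5 that stays in the phase and pops nothing increases it. If the iteration pops records, let $\ell$ be the level of the last one popped. The popped records contribute less than $2^{\ell+1}$ in total, and the pushed record has level at least $\ell+1$. So the integer increases in this case too. A phase thus has at most $2^{\Gamma/\eta+3}$ iterations.

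*Number of phases.* Initially $v^\star\le\Phi(x^0)+\eta$. Every record has $v\ge F(x,Y)\ge\inf\Phi-\Gamma$. So there are at most $(\Delta+\Gamma)/\eta+2$ phases. Pops do not outnumber pushes, so the total number of calls to Settle is

$$O\big((1+(\Delta+\Gamma)/\eta)\,2^{\Gamma/\eta}\big).$$

*Cost of a call.* We bound $\sup\Psi_u-\Psi_u(Y_{\rm in})$. In line 3 it is at most $\Gamma$, by item 3 and Lemma A.3. In lines 1 and 2, use $\sup\Psi_u\le\Phi(u)$ and $\Psi_u(Y)\ge F(u,Y)-G^2/(2L)$. These give $\Gamma+G^2/(2L)$ in line 2, and $\Delta+G^2/(2L)$ for the single call in line 1.

Cross costs $O(1)$ rounds. Lemma A.2 now gives the stated total, where the first call is absorbed because $\epsilon\le G$. ∎

### A.3 Supporting Lemma for the Lower Bounds

Both hard instances have the following form. The leader has blocks $x^1,\dots,x^k\in\mathbb R^d$. The follower has blocks $y^1,\dots,y^k$, each in the unit ball of $\mathbb R^d$.

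Fix a constant $R\ge1$ and let $\rho(x)=\varrho(\|x\|)x/\|x\|$. Here $\varrho$ is smooth, concave and nondecreasing, is the identity on $[0,R]$, and equals $2R$ on $[3R,\infty)$. The map $\rho$ is 1-Lipschitz, and its Jacobian is Lipschitz uniformly in $d$. For matrices $U_h,V_h$ with unit columns, set

$$f(x,y)=P(z)+\sum_{h=1}^k\Lambda(\|x^h\|),\qquad z=\big(U_h^\top\rho(x^h),\ V_h^\top y^h\big)_{h\le k}\in\mathbb R^N, \tag{4}$$

where $\Lambda\ge0$ and $\Lambda(0)=0$.

Each coordinate of $z$ has a *time* in $\{1,\dots,T\}$, with $T\le N$. Let $z_{\le t}$ be $z$ with all coordinates of time greater than $t$ set to zero. We call $P$ a *$\theta$-chain* if, for every $t$,

$$|z_j|<\theta\text{ for all $j$ of time at least }t\quad\Longrightarrow\quad P(z)=P(z_{\le t}).$$

The matrices are *$\nu$-incoherent* if distinct columns of each matrix have inner product at most $\nu$ in absolute value. In that case, by Gershgorin's theorem, the Gram matrix of any $K$ columns is within $K\nu$ of the identity in operator norm.

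**Lemma A.4 (Hiding).** *Let $P$ be a $\theta$-chain, let $\nu\le\theta$, and let $d\ge CR^2\nu^{-2}\log(2nN)$ for a large absolute constant $C$. Fix an algorithm that makes fewer than $T$ rounds of $n$ queries to $f$ and outputs $n$ points. There are $\nu$-incoherent matrices for which, with probability at least $9/10$, all coordinates of time $T$ are smaller than $\theta$ in absolute value at every output point.*

*Proof.* Draw all columns independently and uniformly from the unit sphere. Let $f^{(t)}$ be (4) with $P(z_{\le t})$ in place of $P(z)$. Simulate the algorithm, answering round $t$ with $f^{(t)}$, and regard its outputs as the queries of round $T$.

The queries of round $t$ are then independent of the columns of time at least $t$. A uniform unit vector $v$ and a fixed vector $w$ satisfy

$$\Pr(|\langle v,w\rangle|\ge s)\le2e^{-ds^2/(2\|w\|^2)},$$

and here $\|w\|\le2R$. By a union bound, with probability at least $9/10$ two things hold. The matrices are $\nu$-incoherent, and for every $t$ all coordinates of time at least $t$ are below $\theta$ in absolute value at all queries of round $t$.

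On this event $f=f^{(t)}$ near each query of round $t$. So the simulated and real runs coincide. Averaging over the matrices gives a fixed choice with the required properties. ∎

*Rescaling.* Suppose that, for an absolute constant $C$, the function (4) satisfies

$$f\text{ is $C$-smooth},\qquad\|\nabla_xf\|\le C\sqrt k,\qquad|P(z)|\le Ck/2. \tag{5}$$

Start from the origin. Then $D=2\sqrt k$, and both $\Delta$ and $\Phi-F$ are at most $Ck$. With $s=S/(2L\sqrt k)$, the function $(Ls^2/C)f(x/s,y/s)$ gives an instance of size $S$. Accuracy $\epsilon_0$ for $f$ becomes accuracy

$$\epsilon_0S/(2C\sqrt k). \tag{6}$$

### A.4 Proof of the Accuracy Floor

Each player spreads mass along a line and wants to be ahead of the other. A small interaction shows the trailing player how to overtake, so play can stop only at the end of the line.

**Construction.** Take $k=1$, $R=2$ and $N=2T$. The odd coordinates of $z$ belong to the leader and the even ones to the follower. Coordinate $j$ has time $\lceil j/2\rceil$. Let $\sigma_j=(-1)^j$, and define

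$$w_j=(z_j)_+^2,\qquad \alpha_j=\sum_{l:\ l-j\text{ odd}}\operatorname{sign}(j-l)\,w_l,\qquad \pi=\sum_{j<N}z_jz_{j+1}.$$

We call $w_j$ the mass at $j$. Thus $\alpha_j$ is the opponent's mass behind $j$ minus its mass ahead of $j$. Set

$$g=\sum_{j\text{ even}}w_j\alpha_j=-\sum_{j\text{ odd}}w_j\alpha_j,$$

$$P_0(z)=g\,(1-\beta\pi)+7\sum_j\sigma_jw_j+20\beta(z_2-z_1).$$

Here $\beta$ is a small absolute constant. The constants in $O(\cdot)$ below do not depend on $\beta$ or $N$.

To obtain $P$ from $P_0$, replace $w_j$ by $(z_j-\theta)_+^2$, and replace $z_jz_{j+1}$ by

$$\tfrac14\big[\chi(z_j+z_{j+1})-\chi(z_j-z_{j+1})\big],\qquad\chi(t)=(|t|-2\theta)_+^2.$$

The new terms vanish when their arguments are below $\theta$ in absolute value, so $P$ is a $\theta$-chain. Take $\theta=\xi/\sqrt N$ and $\nu=\xi/N$, with $\xi=\beta^2$, and let the matrices be $\nu$-incoherent. Then $U^\top U$ and $V^\top V$ are within $\xi$ of the identity, and $\|z\|\le6$.

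On this ball, $z\mapsto(w_j)_j$ is a map into $\ell_1$ with bounded and Lipschitz derivative, uniformly in $N$. The function $g$ is a quadratic form in $w$ with entries bounded by one. Hence $P_0$ and $P$ have values, gradients and smoothness constants $O(1)$. The modification of $w$ is a shift of length $\theta\sqrt N$, and $|\chi'(t)-2t|\le4\theta$. Therefore $\|\nabla P-\nabla P_0\|=O(\xi)$.

Let $\Lambda'(t)=C_1\min\{(t-1)_+,1\}$. Choose the constant $C_1$ so large that $\|\nabla_xf\|\ge1$ whenever $\|x\|\ge2$. Then (5) holds.

**Lemma A.5.** *If $\beta$ is small enough, every $\beta^2$-equilibrium $(x,y)$ of $f$, viewed as a one-client problem, has $z_N\ge1/2$.*

*Proof.* We have $\|x\|<2$, so $\rho$ is the identity near $x$. Also $|\alpha_j|,|g|,|\pi|\le5$. Put $\kappa=1-\beta\pi\in[0.9,1.1]$, so that $\kappa\alpha_j+7\ge1$.

Each player has a multiplier $\lambda\ge0$, which is positive only if that player's vector has norm at least one. For the leader, $2\lambda x$ is the gradient of $\Lambda(\|x\|)$. For the follower, $2\lambda y$ is the point of the normal cone nearest to $\nabla_yf$. Multiply the stationarity conditions by $U^\top$ and $V^\top$. With $\lambda$ the multiplier of the owner of $j$, and $z_0=z_{N+1}=0$, we obtain

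$$e_j:=2(z_j)_+(\kappa\alpha_j+7)+\omega_j-2\lambda z_j,\qquad\|e\|=O(\beta^2), \tag{7}$$

where

$$\omega_j=-\sigma_j\beta g\,(z_{j-1}+z_{j+1})+20\beta\,\mathbf 1[j\le2].$$

Note that $\|\omega\|=O(\beta)$ and $\omega_1,\omega_2\ge5\beta$.

*Step 1: both players carry mass.* For $j\in\{1,2\}$, (7) gives $2\lambda z_j\ge2(z_j)_++4\beta$. Hence $\lambda>1$ for both players, and both vectors have norm at least one.

By stationarity, each vector is within $\beta^2$ of the span of its columns. So each player's coordinates have norm at least $1-O(\beta^2)$. On the negative coordinates, (7) gives $\|z_-\|=O(\beta)$. Each player's total mass is therefore at least $1-O(\beta^2)$.

On the positive coordinates, (7) gives for each player

$$\sum_{j\text{ owned}}w_j(\alpha_j-\bar\alpha)^2=O(\beta^2),\qquad\bar\alpha:=(\lambda-7)/\kappa. \tag{8}$$

*Step 2: one player trails.* Let $t$ be the first index by which some player has accumulated two thirds of its mass. Call this player the trailer, with total mass $W$ and constant $\bar\alpha$. Call the other the front-runner, with $W'$ and $\bar\alpha'$.

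The front-runner has mass more than $W'/3$ beyond $t$, where $\alpha_l\ge W/3$. By (8), $\bar\alpha'\ge W/3-O(\beta)$. By (8) and the Cauchy–Schwarz inequality,

$$g':=\sum_{l\text{ of the front-runner}}w_l\alpha_l=W'\bar\alpha'+O(\beta)\ge\tfrac14 .$$

The corresponding sum for the trailer equals $-g'$, so $\bar\alpha<0$. The trailer's multiplier is thus less than $7$. Moreover $-\sigma_jg=g'$ on the trailer's coordinates.

*Step 3: the trailer can overtake.* Let $l_0$ be the first index by which the front-runner has accumulated half of its mass. Take any front-runner index $l$ with $l_0\le l<N$, and put $j=l+1$.

Then $\alpha_j\ge0$, so the first and last terms of $e_j$ have a nonnegative sum. Hence $e_j\ge\beta g'(z_l+z_{l+2})$, and

$$(z_l)_+\le4|e_{l+1}|/\beta+(z_{l+2})_- .$$

Squaring and summing shows that these indices carry mass $O(\beta^2)$. But the front-runner has mass more than $W'/2$ on indices $l\ge l_0$. So it owns index $N$, and $w_N\ge1/4$. ∎

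**Proof of Theorem 4.7.** Let $x=(x_1,\dots,x_n)$ and $f_i(x,y_i)=f(x_i,y_i)$. The bounds used for rescaling remain valid. At an $\epsilon$-equilibrium,

$$\frac1n\sum_i\Big[\|\nabla_xf(x_i,y_i)\|^2+\operatorname{dist}\big(\nabla_yf(x_i,y_i),\mathcal N_i(y_i)\big)^2\Big]\le(n+1)\epsilon^2 .$$

If $\epsilon\le\beta^2/\sqrt{2n}$, some pair $(x_i,y_i)$ is a $\beta^2$-equilibrium of $f$. By Lemma A.5 it has $z_N\ge1/2>\theta$. For the matrices of Lemma A.4 this has probability at most $1/10$, with $d=O(N^2\log(2nN))$. Rescale by (6).

For a shared maximization variable, give every client the function $f(x,y)$. An equilibrium is then an equilibrium of $f$, and Lemmas A.4 and A.5 apply at accuracy $\beta^2$ for every $n$. ∎

### A.5 Proof of the Exponential Lower Bound

The instance is a counter on a binary tree of depth $k$. Block $h$ of a follower points to a node of depth $h$, and the leader copies this pointer into $a^h$. The copy pushes the next pointer at least as far as the node's first child. If the next pointer passes the second child, the leader raises a carry $b^h$, which pushes pointer $h$ forward. The last pointer always pushes itself forward. So nothing can rest before the last leaf.

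**Construction.** For $h\in[k]$, follower block $h$ has coordinates $q^h_l$ for $l\in[2^h]$. Leader block $h$ has coordinates $a^h_l$ for $l\in[2^h]$. If $h<k$, it also has coordinates $b^h_l$ for $l\in[2^h-1]$.

Let $m\ge2$ be a constant, and put $R=m^2$ and $Q=40m^2$. By convention, $a_1^0=m$ and $b^k_l=a^k_l$.

Fix smooth nondecreasing functions $\psi,\phi:\mathbb R\to[0,1]$ with bounded first and second derivatives. We require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\phi'\ge\frac14$ on $[-1,1]$. Define

$$s^h_1=1,\qquad s^h_l=\psi(b^h_{l-1})+\mathbf 1[l\text{ odd}]\,\psi\big(a^{h-1}_{(l+1)/2}\big)\quad(l\ge2),$$

$$\tau^h_l=\sum_{j>l}(s^h_j)^2 .$$

Call position $l$ *stale* at level $h$ if $\tau_l^h\ge1$. This depends only on $x$. For $t\in[2^{h-1}]$, let

$$c^h_{t,l}=\begin{cases}3Q,&l<2t-1,\\ (2t+1-l)\,Q+Q\,\phi(a^h_l/m),&l\in\{2t-1,2t\},\\ 40\,\phi(b^{h-1}_t),&l>2t.\end{cases}$$

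Finally, set $\Lambda'(t)=\min\{t,R\}$ and

$$B^h_l=\tau^h_l+\sum_t\psi(a^{h-1}_t/m)\,c^h_{t,l},\qquad w^h_l=(q^h_l-\theta)_+^2,$$

$$P=\sum_{h,l}\Big[w^h_l\,(M-B^h_l)+\beta\,s^h_l\,q^h_l\Big].$$

The absolute constants are chosen in the order $m,M,\beta,\theta,\xi$. The first two are large, and each of the others is small relative to those before it.

Two monotonicity properties drive the proof. Each $B_l^h$ is nondecreasing in every leader coordinate. Also, $c^h_{t,l}$ is nonincreasing in $l$, so

$$B^h_l-B^h_{l'}\ge\tau^h_l-\tau^h_{l'}\ge0\qquad(l\le l'). \tag{9}$$

*Chain property.* Give $a^h_l$ and $q^h_l$ the time $1+(l-1)2^{k-h}$. For $h<k$, give $b^h_l$ the time $1+l2^{k-h}$. Then $T=2^k\le N\le6\cdot2^k$.

Suppose that all coordinates of time at least $t$ are below $\theta<\frac12$ in absolute value. They contribute nothing through $\psi$ or $w$. A coordinate enters $P$ through $\phi$ only when multiplied by a weight $w^h_l$ of equal or later time. If $s^h_l\ne0$, then $q^h_l$ has time at most $t$. Hence $P$ is a $\theta$-chain.

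*Sparsity and regularity.* Let $K=\lceil40R^2+2/\theta^2\rceil+1$ and $\nu=\xi/(K+1)$. Let the matrices be $\nu$-incoherent, so any $K+1$ columns have Gram matrix within $\xi$ of the identity. Since $\|\rho\|\le2R$, the following hold at every point:

- A leader block has at most $20R^2$ coordinates that are at least $\frac12$, and at most $20m^2$ that are at least $m/2$.
- A follower block has at most $2/\theta^2$ coordinates that are at least $\theta$, and $\sum_lw^h_l\le2$.

Near any point, $P$ therefore depends on at most $K$ coordinates of each block. Its level-$h$ part involves only $x^{h-1},x^h,y^h$, and locally has $O(1)$ nonzero terms. That part has value, gradient and smoothness constant $O(1)$. Summing over $h$ gives (5).

The same counts give a constant $V$, depending only on $m$, that bounds $B^h_l$, $\|\nabla B^h_l\|$ and $\|s^h\|$. Set $M=100(V+1)$.

**Lemma A.6 (Followers avoid stale positions).** *Let all $n$ clients have objective $f$, and let $(x,Y)$ be a $\beta^2$-equilibrium. Let $W^h_l$ be the average of $w^h_l$ over the clients. Then, for every $h$,*

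$$\sum_lW^h_l\ge0.9,\qquad\sum_{l\text{ stale}}W^h_l\le\beta .$$

*Proof.* By Markov's inequality, all but a fraction $100\beta^2$ of the clients have residual at most $\beta/10$. Fix such a client and a level, and drop the index $h$. Write $A_l=M-B_l$, which is nondecreasing in $l$ by (9).

There is $\lambda\ge0$, positive only if $\|y\|=1$, with $\|\nabla_yf-2\lambda y\|\le\beta/10$. Let $\mathcal A=\{l:q_l\ge\theta\text{ or }s_l>0\}$. This set has at most $K$ elements and contains the support of $\nabla_qP$. Taking inner products with its columns gives, for small $\xi$,

$$e_l:=2(q_l-\theta)_+A_l+\beta s_l-2\lambda q_l\quad(l\in\mathcal A),\qquad\|e\|\le\beta/4 .$$

Let $l_0$ be the first index with $A_{l_0}\ge\lambda$, or $2^h+1$ if there is none. For $l\in\mathcal A$ with $l\ge l_0$, we have $e_l\ge\beta s_l-2M\theta$. At most $40R^2+1$ of the $s_l$ are nonzero. So for small $\theta$,

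$$\tau_{l_0-1}=\sum_{l\ge l_0}s_l^2\le\tfrac14 .$$

Since $s_1=1$, this forces $l_0\ge2$. Hence $\lambda>A_1\ge M-V$ and $\|y\|=1$. It follows that

$$2(M-V)\le\|\nabla_yf\|+\beta\le(1+\xi)\Big(2M\big(\textstyle\sum_lw_l\big)^{1/2}+\beta V\Big)+\beta,$$

and so $\sum_lw_l\ge0.96$.

Now let $l$ be stale. Then $l<l_0-1$, and (9) gives

$$\lambda-A_l\ge A_{l_0-1}-A_l\ge\tau_l-\tfrac14\ge\tau_l/2 .$$

If $q_l>\theta$, the definition of $e_l$ yields $(q_l-\theta)\tau_l\le\beta s_l+|e_l|$. Since $s_l\le2$, we have $\tau_{l-1}\le5\tau_l$, and therefore

$$\sum_{l\text{ stale}}\frac{s_l^2}{\tau_l^2}\le5\sum_{l\text{ stale}}\Big(\frac1{\tau_l}-\frac1{\tau_{l-1}}\Big)\le5 .$$

This client's stale weight is thus at most $(\sqrt5+\frac14)^2\beta^2\le7\beta^2$. Each remaining client has total weight at most $2$. Averaging proves both claims for small $\beta$. ∎

**Lemma A.7 (The leader responds to the average).** *In the setting of Lemma A.6, every leader coordinate $p$ satisfies*

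$$p\ \ge\ \sum_{h,l}W^h_l\,\frac{\partial B^h_l}{\partial p}-\frac12, \tag{10}$$

*and every term of the sum is nonnegative.*

*Proof.* We first show that $\|\nabla B^h_l\|\le C_0m$ whenever $l$ is not stale, where $C_0\ge1$ depends only on $\psi$ and $\phi$. There are four contributions.

- The gradients $\nabla s^h_j$ have disjoint supports, so $\|\nabla\tau^h_l\|=O\big((\tau^h_l)^{1/2}\big)=O(1)$.
- If $2t-1>l$, then $\psi(a^{h-1}_t)\le s^h_{2t-1}<1$. So $a^{h-1}_t<1\le m/2$, and term $t$ vanishes locally.
- The single term with $l\in\{2t-1,2t\}$ has gradient $O(Q/m)=O(m)$.
- At most $20m^2$ terms with $2t<l$ have nonzero gradient. These gradients are $O(1)$ and have disjoint supports, so their sum has norm $O(m)$.

Fix $m=20C_0$. Block $x^h$ occurs in at most two levels. By Lemma A.6 and the Gram bound, the client average of the gradient of $P(z)$ in $x^h$ has norm at most

$$8C_0m+O(\beta)\le R/2 .$$

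The $O(\beta)$ term covers the stale positions and the terms $\beta s_lq_l$, and its constant depends only on $m$.

If $\|x^h\|\ge R$, the gradient of $\Lambda(\|x^h\|)$ has norm $R$, which contradicts stationarity. So $\|x^h\|<R$ for all $h$. There $\rho$ is the identity, and the gradient of $\Lambda(\|x^h\|)$ is $x^h$.

Take the inner product of $\nabla_{x^h}F$ with the column of $p$. For each client, at most $K+1$ columns are involved. The result is

$$p-\sum_{h',l}W^{h'}_l\,\frac{\partial B^{h'}_l}{\partial p}+O(\beta)+O(\xi),$$

and its absolute value is at most $\beta^2$. This proves (10). The terms are nonnegative by monotonicity. ∎

**Lemma A.8 (Only the last leaf is stable).** *In the setting of Lemma A.6, $a^k_{2^k}\ge m$.*

*Proof.* By (10), every leader coordinate is at least $-\frac12$. We construct $t_0,\dots,t_k$ with $a^h_{t_h}\ge m$ for all $h$, and $W^h_{t_h}\ge\frac15$ for $h\ge1$. Start with $t_0=1$.

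Given $t=t_{h-1}$, we have $\psi(a^{h-1}_t/m)=1$ and $s^h_{2t-1}\ge1$. All positions $l<2t-1$ are therefore stale at level $h$. By Lemma A.6, the positions $l\ge2t-1$ carry weight at least $\frac45$.

Suppose that $\sum_{l>2t}W^h_l\ge\frac15$. Then $h\ge2$ and $t<2^{h-1}$. If $b^{h-1}_t\le1$, then (10) gives

$$b^{h-1}_t\ge\tfrac15\cdot40\cdot\tfrac14-\tfrac12>1,$$

a contradiction. So $b^{h-1}_t>1$, which makes position $t$ stale at level $h-1$. This contradicts $W^{h-1}_t\ge\frac15$.

Hence some $t_h\in\{2t-1,2t\}$ has $W^h_{t_h}\ge\frac15$. If $a^h_{t_h}<m$, then (10) gives

$$a^h_{t_h}\ge\frac15\cdot\frac Qm\cdot\frac14-\frac12=2m-\frac12>m,$$

again a contradiction. This completes the induction.

Finally, suppose $t_k<2^k$. Then $s^k_{t_k+1}\ge\psi(a^k_{t_k})=1$, so $t_k$ is stale at level $k$. This contradicts $W^k_{t_k}\ge\frac15$. ∎

**Proof of Theorem 4.8.** Give every client the objective $f$. By Lemma A.8, every $\beta^2$-equilibrium has $a^k_{2^k}>\theta$, whatever the value of $n$. This coordinate has time $T=2^k$.

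By Lemma A.4, there are matrices for which an algorithm using fewer than $2^k$ rounds outputs such a point with probability at most $1/10$. Since $R$ and $\nu$ are absolute constants, each of the $k$ blocks has dimension $O(k+\log n)$.

After rescaling by (6), the instance has size $S$, and the conclusion holds for all $\epsilon\le\beta^2S/(2C\sqrt k)$. For $c\le\beta^2/(2C)$, this condition is satisfied by $k=\lfloor c^2S^2/\epsilon^2\rfloor$. ∎
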